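\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\mR{\mathbb{R}}
\def\sP{\mathcal{P}}
\def\sB{\mathcal{B}}
\def\sN{\mathcal{N}}
\def\sS{\mathcal{S}}
\def\sG{\mathcal{G}}
\def\sD{\mathcal{D}}
\def\sA{\mathcal{A}}
\def\sF{\mathcal{F}}
\def\ep{\varepsilon}
\def\KL{\mathrm{KL}}
\def\bary{\mathrm{Bar}}
\def\capa{\mathrm{Cap}}
\def\capv{\mathrm{Cap}_{\mathrm{vec}}}

\title{Dense Associative Memory for General Distributions:\\ A Doubly Exponential Capacity Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
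\maketitle

\begin{abstract}
Dense associative memories were recently extended from vectors to Gaussian measures by means of a log-sum-exp energy in the 2-Wasserstein distance. We show that this energy stores general distributions, and we determine how many. Every separated family of densities with finite weighted Fisher information, or of point clouds in general position, is stored: the full Wasserstein ball around each pattern contains exactly one local minimum, and barycentric retrieval converges to it geometrically from every query in the ball. The capacity is doubly exponential in the dimension $d$. For distributions on a Euclidean ball, its \emph{logarithm} equals, up to polynomial factors, the optimal capacity of a vector memory with the \emph{same} basin radius. For Gaussian mixtures we obtain the explicit value $\exp\{(S/\lambda_{\min})^{d/2+o(d)}\}$, where $Sd$ bounds the second moments of the components and $\lambda_{\min}$ bounds their covariances from below. The upper bounds hold for every retrieval rule.
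\end{abstract}

\section{Introduction}

An associative memory recovers a stored pattern from a corrupted copy by descending an energy \citep{hopfield}. Dense associative memories (DAMs) use sharply nonlinear energies \citep{krotov}, and with an exponential nonlinearity they store exponentially many vectors in the dimension \citep{demircigil,ramsauer,lucibello}.

Many objects in machine learning, such as posterior beliefs, point clouds and generative models, are probability distributions. \citet{tb} asked whether these can be stored too, and proposed a log-sum-exp energy on Wasserstein space for the purpose. They proved that it stores $e^{\alpha d}$ random Gaussian measures, using contraction estimates for Gaussian queries, and left broader families and point clouds open. \citet{mm} then treated point clouds with a Sinkhorn energy, proving convergence under an assumed Polyak--{\L}ojasiewicz inequality. Both capacity results are singly exponential lower bounds, which is the scale already available for vectors.

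This leaves the central question unanswered:
\begin{quote}
\centering
\textit{Can the Wasserstein energy store general probability distributions,\\ and how much more does it hold than a memory for vectors?}
\end{quote}

There are two obstacles. First, transport maps between general measures are not Lipschitz functions of those measures, so the usual contraction argument is unavailable. Second, the classical upper and lower bounds on the metric entropy of Wasserstein space differ by a factor of two in the radius. In high dimension this leaves an exponentially large gap in the logarithm of the capacity.

Our \textbf{contributions} are as follows.
\begin{enumerate}[noitemsep]
\item \textbf{Storage of general distributions.} Separated densities and point clouds are stored, with a unique local minimum in each full Wasserstein ball. We assume no log-concavity, no lower bound on the densities and no regularity of transport maps (Theorem~\ref{thm:storage}).
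\item \textbf{An exponentiation law for capacity.} At a given basin radius, the logarithm of the number of storable distributions equals the number of storable vectors, up to polynomial factors (Theorem~\ref{thm:law}). This is our main result.
\item \textbf{The exact exponent for Gaussian mixtures.} We compute $\lim d^{-1}\log\log(\text{capacity})$ and show that random mixtures attain it (Theorem~\ref{thm:mixtures}). For isotropic components, at the scales for which \citet{tb} store order $e^{d/36}$ Gaussians, the capacity for mixtures is $\exp(2^{d+o(d)})$.
\item \textbf{Retrieval guarantees.} One update reduces the error to an exponentially small value for arbitrary patterns. Under the hypotheses of the storage theorem, the iterates converge geometrically from discrete and continuous queries alike (Theorem~\ref{thm:retrieval}).
\end{enumerate}

\paragraph{Notation and definitions.} Let $[N]=\{1,\dots,N\}$, let $|\cdot|$ be the Euclidean norm, and let $B_R$ be the closed ball of radius $R$ about the origin of $\mR^d$. We write $\sP(K)$ for the probability measures on $K$ and $\sP_2(\mR^d)$ for those on $\mR^d$ with finite second moment. The distance $W_p(\mu,\nu)$ is the minimum of $\|Y-Z\|_{L^p}$ over couplings $Y\sim\mu$, $Z\sim\nu$, and a coupling is called optimal if it attains $W_2$. For probability vectors, $H(u)=\sum_j u_j\log u_j$ and $\KL(u\|w)=\sum_j u_j\log(u_j/w_j)$. Unless stated otherwise, $C$ is a universal constant whose value may change. Standard facts on optimal transport are taken from \citet{villani} and \citet{ags}.

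\section{Energy Functional and Retrieval Maps}

For patterns $X_1,\dots,X_N\in\sP_2(\mR^d)$ and a query $\xi$, put $F_j(\xi)=W_2^2(X_j,\xi)$ and $F=(F_1,\dots,F_N)$. The energy and the weights of \citet{tb} are
\begin{equation}\label{eq:energy}
E(\xi)=-\frac1\beta\log\sum_{j=1}^N e^{-\beta F_j(\xi)},\qquad
w_j(\xi)=\frac{e^{-\beta F_j(\xi)}}{\sum_{k}e^{-\beta F_k(\xi)}}.
\end{equation}
Every probability vector $u$ satisfies the Gibbs identity
\begin{equation}\label{eq:gibbs}
\langle u,F(\xi)\rangle+\beta^{-1}H(u)=E(\xi)+\beta^{-1}\KL(u\|w(\xi)).
\end{equation}

For vectors, retrieval replaces the query by the weighted mean of the patterns. This mean is both a gradient step for $\langle w(\xi),F(\cdot)\rangle$ and its exact minimizer. In Wasserstein space the two descriptions give two maps.

The \emph{transport update} takes random vectors $Z\sim\xi$ and $Y_j\sim X_j$ such that every pair $(Z,Y_j)$ is optimal, and returns
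\[
\Phi(\xi)=\mathrm{Law}\Big(\sum_j w_j(\xi)Y_j\Big).
\]
When $\xi$ has a density, this is the operator of \citet{tb}. The \emph{barycentric update} is
\[
\Psi(\xi)=\bary(w(\xi)),\qquad \bary(w)\in\mathop{\mathrm{argmin}}_{\nu\in\sP_2(\mR^d)}\langle w,F(\nu)\rangle .
\]
The minimizer exists \citep{ac}. Where a coupling or a minimizer is not unique, we fix an arbitrary selection.

The fixed points of $\Psi$ are self-consistent Wasserstein barycenters. For Gaussian patterns, $\Phi$ and $\Psi$ have the same nondegenerate Gaussian fixed points \citep{alvarez}. In general $\Phi$ can have additional ones (Proposition~\ref{prop:examples}).

\section{DAM in Wasserstein Space: Storage and Retrieval}

\subsection{Storage Capacity}

We use the notion of storage of \citet{tb}, with closed balls.

\begin{definition}[Storage and capacity]
Let $\sB_i=\{\xi\in\sP_2(\mR^d):W_2(\xi,X_i)\le r\}$. An update map \emph{stores} $X_1,\dots,X_N$ at radius $r$ if the balls $\sB_i$ are disjoint and each contains a fixed point $X_i^*$ to which the iterates converge from every $\xi\in\sB_i$. For a class $\mathcal C$ of measures, $\capa(\mathcal C,r)$ is the largest number of members of $\mathcal C$ that $\Psi$ stores at radius $r$ for some $\beta$.
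\end{definition}

\begin{assumption}[Regularity]\label{as:reg}
For some $\Lambda\ge1$, one of the following holds.
\begin{enumerate}[noitemsep]
\item[(D)] Each $X_j$ has a density $\rho_j$ with $\sqrt{\rho_j}\in H^1(\mR^d)$ and
\[
\int(1+|y|)^8\big(\rho_j+4|\nabla\sqrt{\rho_j}|^2\big)\,dy\le\Lambda .
\]
\item[(P)] Each $X_j$ is uniform on $m$ points $x_{j,1},\dots,x_{j,m}$ with $(1+|x_{j,a}|)^8\le\Lambda$. For all $i,j\in[N]$, the matching cost $\frac1m\sum_a|x_{i,a}-x_{j,\sigma(a)}|^2$ is minimized by a permutation $\sigma_{ij}$, and every other permutation costs at least $1/\Lambda$ more.
\end{enumerate}
\end{assumption}

\begin{assumption}[Separation condition]\label{as:sep}
There is $\Delta>2r$ with $W_2(X_i,X_j)\ge\Delta$ for all $i\ne j$, and
\[
\beta\,\Delta(\Delta-2r)\ \ge\ \log N+2\log\big(C_0\Lambda(1+\beta)(1+r^{-1})\big),
\]
where $C_0\ge32$ is the universal constant fixed in Lemma~\ref{lem:stability}.
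\end{assumption}

The balls $\sB_i$ are disjoint exactly when all pairwise distances exceed $2r$. In that case Assumption~\ref{as:sep} holds for all large $\beta$. Any finite family with finite eighth moments satisfies (D) after convolution with $\sN(0,\sigma^2I)$, and then $\log\Lambda$ grows only like $\log(1/\sigma)$ as $\sigma\to0$. Lebesgue-almost every family of $m$-point clouds satisfies (P) for some $\Lambda$.

\begin{theorem}[Storage]\label{thm:storage}
Under Assumptions~\ref{as:reg} and~\ref{as:sep}, $\Psi$ stores $X_1,\dots,X_N$ at radius $r$, and $X_i^*$ is the only local minimizer of $E$ on $(\sP_2(\mR^d),W_2)$ that lies in $\sB_i$. In case (P), $\Phi$ also stores the patterns, with the same fixed points.
\end{theorem}

Let $\capv(R,r)$ be the largest number of points of $B_R$ with pairwise distances greater than $2r$. No memory can store more vectors of $B_R$ with basins of radius $r$. The Euclidean log-sum-exp memory stores exactly this many, by the case $m=1$ of Theorem~\ref{thm:storage}.

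\begin{theorem}[Exponentiation law]\label{thm:law}
For all $d\ge1$ and $0<r\le R$, with $s=R/r$,
\[
\frac{\capv(R,r)}{256\,d^3}-1\ \le\ \log\capa\big(\sP(B_R),r\big)\ \le\ C\,d^5s^4\log^2(2ds)\;\capv(R,r).
\]
The upper bound holds for every update map. The lower bound is achieved by point clouds, under both $\Phi$ and $\Psi$. Under $\Psi$ it is also achieved by $N$ smooth densities with $\beta=Cdr^{-2}\log(2Nds)$.
\end{theorem}

Since $\capv(R,r)\ge(s/2)^d$, for $s\ge3$ and large $d$ we obtain
\[
\log\log\capa\big(\sP(B_R),r\big)=\Big(1+O\Big(\frac{\log d}{d}\Big)\Big)\log\capv(R,r).
\]

\begin{remark}\label{rem:classical}
The classical upper bound quantizes every measure on an $r$-net of $B_R$ \citep{bgv}. Such a net has at least $s^d$ points, whereas for fixed $s>1$ the bound of \citet{rankin} gives $\capv\le\mathrm{poly}(d)\max\{1,s/\sqrt2\}^d$. Quantization therefore gives the wrong exponent. The loss arises because two measures are compared through a third one. Our proof instead assigns to each measure a short sketch, and couples any two measures with the same sketch directly (Lemma~\ref{lem:sketch}). Theorem~\ref{thm:law} also shows that evaluating the capacity exponent in closed form is equivalent to finding the exponential growth rate of optimal packings of a Euclidean ball, which is an open problem.
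\end{remark}

For Gaussian mixtures the exponent is explicit. Fix $0<\lambda_{\min}\le\lambda_{\max}$ and $S>\lambda_{\min}$. Let $\sG$ be the class of finite mixtures of Gaussians $\sN(\mu,\Sigma)$ on $\mR^d$ with $\lambda_{\min}I\preceq\Sigma\preceq\lambda_{\max}I$ and $|\mu|^2+\mathrm{tr}\,\Sigma\le Sd$. Put
\[
\alpha_*=\tfrac12\log(S/\lambda_{\min}).
\]

\begin{theorem}[Capacity for Gaussian mixtures]\label{thm:mixtures}
\leavevmode
\begin{enumerate}[noitemsep]
\item For each $\alpha\in(0,\alpha_*)$ there is $c>0$ such that the following holds for all large $d$ and all $p\in(0,1)$. Let $m=\lceil e^{\alpha d}\rceil$ and $N=\lfloor\sqrt p\,e^{cm}\rfloor$. Let $X_j=\frac1m\sum_{a}\sN(x_{j,a},\lambda_{\min}I)$ for $j\in[N]$, where the $x_{j,a}$ are independent and uniform on the sphere of radius $\sqrt{(S-\lambda_{\min})d}$. With probability at least $1-p$, $\Psi$ stores all $N$ patterns at radius $c\sqrt d$ for every $\beta\ge m/d$.
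\item If $r=r_d$ satisfies $r/\sqrt d\to0$ and $d^{-1}\log r\to0$, then
\[
\lim_{d\to\infty}\frac1d\log\log\capa(\sG,r)=\alpha_* .
\]
The upper bound holds for every update map.
\end{enumerate}
\end{theorem}

\begin{remark}
\citet{tb} work with $S=2\lambda_{\max}(2+\log\kappa)$ and $r=\sqrt{\lambda_{\min}}$, where $\kappa=\lambda_{\max}/\lambda_{\min}$. For these values,
\[
\log\capa(\sG,r)=\big(2\kappa(2+\log\kappa)\big)^{d/2+o(d)}.
\]
By comparison, a net on $(\mu,\Sigma^{1/2})$ limits the logarithm of the capacity for single Gaussians to $O(d^2\log d)$. The number $\alpha_*$ is the Shannon capacity of a Gaussian channel with signal power $S-\lambda_{\min}$ and noise power $\lambda_{\min}$.
\end{remark}

\begin{remark}
Doubly exponential storage has unavoidable costs. A typical pattern needs $\log_2N$ bits to describe, and this is exponential in $d$. Also, if the patterns have second moments at most $R^2$, then $w_i(X_i)\le e^{4\beta R^2}/N$. A pattern can thus give itself half of the weight only if $\beta\ge\log(N/2)/(4R^2)$. For fixed $p$, the threshold $m/d$ in Theorem~\ref{thm:mixtures} is within a constant factor of this bound.
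\end{remark}

\subsection{Retrieval Guarantees}

Algorithm~\ref{alg} summarizes one step of retrieval. When the patterns and the query are $m$-point clouds, the transport update is a particle method that solves $N$ assignment problems.

\begin{algorithm}[ht]
\caption{One step of Wasserstein DAM retrieval}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Query $\xi$, patterns $X_1,\dots,X_N$, inverse temperature $\beta$
\STATE For each $j$, compute $F_j(\xi)$ and an optimal coupling $(Z,Y_j)$ of $\xi$ and $X_j$
\STATE Compute the weights $w(\xi)$ from \eqref{eq:energy}
\STATE Return $\Phi(\xi)=\mathrm{Law}(\sum_jw_j(\xi)Y_j)$, or $\Psi(\xi)=\bary(w(\xi))$
\end{algorithmic}
\end{algorithm}

The error and the rate of convergence are governed by
\[
\ep=Ne^{-\beta\Delta(\Delta-2r)},\qquad \theta=\tfrac12C_0\beta\Lambda\sqrt\ep .
\]

\begin{theorem}[Retrieval]\label{thm:retrieval}
Let $\xi\in\sB_i$.
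\begin{enumerate}[noitemsep]
\item For arbitrary patterns with second moments at most $R^2$ and pairwise distances at least $\Delta>2r$, both $\Phi(\xi)$ and $\Psi(\xi)$ lie within $W_2$-distance $2R\ep$ of $X_i$.
\item Under Assumptions~\ref{as:reg} and~\ref{as:sep}, we have $\theta\le1/2$ and
\[
W_2\big(\Psi^k(\xi),X_i^*\big)\le(16r\Lambda)^{1/3}\,\theta^{k/6}\qquad\text{for all }k\ge1.
\]
In case (P), the same bound holds for $\Phi^{k+1}(\xi)$.
\end{enumerate}
\end{theorem}

\section{Examples}

Two planar examples explain the form of Theorem~\ref{thm:storage}. Separation alone does not give a unique minimum, and in case (D) the map $\Psi$ cannot be replaced by $\Phi$.

\begin{proposition}\label{prop:examples}
For each of the following pairs, the conclusion holds for every $r>0$ and all sufficiently large $\beta$.
\begin{enumerate}[noitemsep]
\item For $X_j=\frac12(\delta_{e_j}+\delta_{-e_j})$, $j=1,2$, the energy has infinitely many minimizers in $\sB_1$.
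\item There are distinct smooth densities $X_1,X_2$ on $\mR^2$ satisfying (D) for which $\Phi$ has at least two absolutely continuous fixed points in $\sB_1$.
\end{enumerate}
\end{proposition}

These failures concern uniqueness only. By Theorem~\ref{thm:retrieval}, every fixed point in $\sB_1$ is still within $2R\ep$ of $X_1$.

\section{Conclusion}

The Wasserstein log-sum-exp energy stores densities and point clouds whenever mild regularity holds, their basins are disjoint and $\beta$ is large enough. Passing from vectors to distributions exponentiates the capacity at an unchanged basin radius, and no retrieval rule can do better. Our results concern the energy landscape and the number of updates. They do not bound the cost of an update, and computing barycenters is NP-hard in general \citep{ab}. It remains open to describe the local minima outside the basins, and to find natural classes of densities for which $\Phi$ has a unique fixed point in every basin.

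\appendix
\section{Appendix}

\subsection{Related Work}

The energy, the map $\Phi$ and the interpretation of memories as self-consistent barycenters are due to \citet{tb}. With frozen weights, $\Phi$ is the iteration of \citet{alvarez}, whose example of multiple fixed points we adapt in Proposition~\ref{prop:examples}. Memories on finite-dimensional manifolds are studied by \citet{bs} and \citet{wu}. The hyperbolic capacity in the latter work is doubly exponential in the radius of the pattern set and singly exponential in the dimension.

It is known that Wasserstein space has doubly exponential covering numbers \citep{bgv,kloeckner,bb}. The new point in Theorem~\ref{thm:law} is the upper bound by a packing number at the same radius. Doubly exponential growth also occurs in identification via channels. We borrow from that theory the use of nearly disjoint subsets of a code \citep{ad} and the approximation of an output law by sampling the input \citep{hv}. In particular, the upper bound in Theorem~\ref{thm:mixtures} adapts the argument of Han and Verd\'u, and $\alpha_*$ is also the identification capacity of the Gaussian channel \citep{burnashev}. Lemma~\ref{lem:sketch} combines sampling with symmetric matrix scaling \citep{mo}, the theorem of \citet{ms} and the rounding step of \citet{awr}.

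Quantitative convexity of $W_2^2$ along mixtures was developed by \citet{cdm} to prove H\"older stability of barycenters. See \citet{merigot} and \citet{lm} for recent sharp stability estimates for Brenier maps and potentials. Lemma~\ref{lem:convex} belongs to this line of work, and we claim no priority for its unlocalized case. We need a localized form for unbounded supports and prove it directly. The passage from Lemma~\ref{lem:stability} to a contraction in relative entropy follows the relative-smoothness method \citep{lfn}.

\subsection{Preliminary Results}

Fix $i\in[N]$, and let $\sS_i$ be the set of probability vectors with $w_i\ge1-\ep$. Write $v(w)=\min_\nu\langle w,F(\nu)\rangle$. Lemma~\ref{lem:contain} shows that both updates preserve $\sB_i$. Lemmas~\ref{lem:convex}--\ref{lem:stability} control the dependence of $\bary(w)$ on $w\in\sS_i$. Lemma~\ref{lem:sketch} is independent of the others and gives the upper bound on capacity.

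\begin{lemma}\label{lem:contain}
Suppose the patterns have second moments at most $R^2$ and pairwise distances at least $\Delta>2r$.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item If $Z\sim\bary(w)$ and each $(Z,Y_j)$ is optimal with $Y_j\sim X_j$, then $Z=\sum_jw_jY_j$ almost surely. Moreover, $\langle w,F(\xi)\rangle\le v(w)+W_2^2(\xi,\bary(w))$ for every $\xi$.
\item If $\xi\in\sB_i$, then $w(\xi)\in\sS_i$.
\item If $w\in\sS_i$, then $\|\sum_jw_jY_j-Y_i\|_{L^2}\le2R\ep$ for every coupling of the $Y_j\sim X_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar Y=\sum_jw_jY_j$. Every square-integrable $Z'$ satisfies
\[
\sum_jw_j\E|Z'-Y_j|^2=\E|Z'-\bar Y|^2+\sum_jw_j\E|\bar Y-Y_j|^2 .
\]
For $Z'=Z$ the left side is $v(w)$ and the last sum is at least $v(w)$, so $Z=\bar Y$. Taking $Z'\sim\xi$ optimally coupled to $Z$ completes (a).

For $\xi\in\sB_i$ and $j\ne i$ we have $F_j(\xi)-F_i(\xi)\ge(\Delta-r)^2-r^2=\Delta(\Delta-2r)$. Hence $w_j(\xi)\le\ep/N$, which gives (b). Part (c) follows from $\bar Y-Y_i=\sum_{j\ne i}w_j(Y_j-Y_i)$.
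\end{proof}

Whenever Assumption~\ref{as:reg} is in force, we take $R=\Lambda^{1/8}$. Then $\|Y_j\|_{L^8}\le R$, and by Lemma~\ref{lem:contain}(a) every barycenter obeys the same bound. Assumption~\ref{as:sep} gives
\begin{equation}\label{eq:small}
\ep<1,\qquad 2R\ep<r,\qquad 4R^2\ep\le\frac1{4\Lambda},\qquad\theta\le\frac12 .
\end{equation}

For a finite measure $\mu$ and a measure $\nu$ of the same mass, let $Q_\mu(\nu)$ be the maximum of $\int\langle y,z\rangle\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. For probability measures, with $\bar\nu=\frac12(\nu+\nu')$, define the convexity gap
\begin{align*}
\Gamma_\mu(\nu,\nu')&=\tfrac12W_2^2(\mu,\nu)+\tfrac12W_2^2(\mu,\nu')-W_2^2(\mu,\bar\nu)\\
&=2Q_\mu(\bar\nu)-Q_\mu(\nu)-Q_\mu(\nu')\ \ge0 .
\end{align*}

\begin{lemma}\label{lem:convex}
Let $\mu\in\sP_2(\mR^d)$ have a density $\rho$ with $\sqrt\rho\in H^1$. Let $\nu,\nu'$ have second moments at most $R^2$, and let $T,T'$ be the optimal maps from $\mu$ to $\nu,\nu'$. For a Lipschitz $\chi:\mR^d\to[0,1]$, put $J=4\int|\nabla(\chi\sqrt\rho)|^2$. Then
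\[
\Big(\int\chi^2|T-T'|\,d\mu\Big)^2\le2\pi R\sqrt J\;\Gamma_\mu(\nu,\nu').
\]
\end{lemma}

\begin{proof}
We construct a good coupling of $\mu$ and $\bar\nu$. We may assume that $\int\chi^2d\mu>0$. Let $Y\sim\mu$, let $A$ be an event with $\P(A\mid Y)=\chi^2(Y)$, and let $G\sim\sN(0,I)$ be independent of both. Put $q=T(Y)-T'(Y)$ and
\[
Z=\begin{cases}T(Y)&\text{if }\langle q,G\rangle>0,\\ T'(Y)&\text{otherwise.}\end{cases}
\]
Given $Y$, this choice is a fair coin unless $q=0$. Therefore $Z\sim\bar\nu$ and $\E\langle Y,Z\rangle=\frac12(Q_\mu(\nu)+Q_\mu(\nu'))$. With $a=\int\chi^2|T-T'|\,d\mu$, we also have
\[
\E[\langle G,Z\rangle1_A]=\E[\langle G,q\rangle_+1_A]=a/\sqrt{2\pi}.
\]

The conditional law $p$ of $Y$ given $A$ has Fisher information $J/\P(A)$. The curve $p_t=p*\sN(0,tI)$ solves the continuity equation with velocity $-\frac12\nabla\log p_t$, and Fisher information decreases under convolution. Hence $W_2(p,p_{\sigma^2})\le\frac12\sigma^2\sqrt{J/\P(A)}$ for every $\sigma>0$.

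On $A$, let $Y'$ be the image of $Y+\sigma G$ under the optimal map from $p_{\sigma^2}$ to $p$. Off $A$, let $Y'=Y$. Then $Y'\sim\mu$ and $\|Y'-Y-\sigma G1_A\|_{L^2}\le\frac12\sigma^2\sqrt J$. Since $Q_\mu(\bar\nu)\ge\E\langle Y',Z\rangle$ and $\|Z\|_{L^2}\le R$,
\[
\tfrac12\Gamma_\mu(\nu,\nu')\ge\frac{\sigma a}{\sqrt{2\pi}}-\frac{\sigma^2R\sqrt J}{2}.
\]
Optimizing over $\sigma$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\mu$ satisfy (D), let $\nu,\nu'$ have second moments at most $R^2$, and write $\Gamma=\Gamma_\mu(\nu,\nu')$. For every $K\ge1$,
\[
W_1^2(\nu,\nu')\le2\pi\Lambda\Gamma,\qquad
|Q_\mu(\nu)-Q_\mu(\nu')|\le KW_1(\nu,\nu')+\frac{C\sqrt{\Lambda\Gamma}}{K}.
\]
\end{lemma}

\begin{proof}
The first bound is Lemma~\ref{lem:convex} with $\chi=1$, because $W_1(\nu,\nu')\le\int|T-T'|\,d\mu$ and $R\sqrt J\le\Lambda$.

For $u\ge1$, take $\chi(y)=\min\{1,(2|y|/u-1)_+\}$. This function is $2$-Lipschitz and vanishes on $B_{u/2}$, so (D) gives $J\le C\Lambda u^{-8}$. By Lemma~\ref{lem:convex}, the function $g(u)=\int_{|y|>u}|T-T'|\,d\mu$ is at most $C\sqrt{\Lambda\Gamma}\,u^{-2}$. Thus
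\begin{equation}\label{eq:tail}
\int_{|y|>K}|y|\,|T-T'|\,d\mu=Kg(K)+\int_K^\infty g(u)\,du\le\frac{C\sqrt{\Lambda\Gamma}}{K}.
\end{equation}

Let $\mu_0$ be the restriction of $\mu$ to $B_K$. Restrictions of optimal plans are optimal, so $\int\langle y,T\rangle\,d\mu_0=Q_{\mu_0}(T_\#\mu_0)$, and likewise for $T'$. By gluing couplings, $Q_{\mu_0}$ is $K$-Lipschitz for $W_1$. Therefore
\[
\Big|\int\langle y,T-T'\rangle\,d\mu_0\Big|\le KW_1(T_\#\mu_0,T'_\#\mu_0)\le KW_1(\nu,\nu')+Kg(K).
\]
The last step uses Kantorovich--Rubinstein duality and $T_\#\mu_0=\nu-T_\#(\mu-\mu_0)$. Since $Q_\mu(\nu)-Q_\mu(\nu')=\int\langle y,T-T'\rangle\,d\mu$, adding \eqref{eq:tail} finishes the proof.
\end{proof}

In case (P), let $\sA_i$ be the set of laws of vectors $Z$ that can be coupled with a uniform index $A\in[m]$ so that $|Z-x_{i,A}|\le2R\ep$ almost surely. Define
\[
\mathbf x_j=m^{-1/2}\big(x_{j,\sigma_{ij}(a)}\big)_{a\in[m]}\in\mR^{md},\qquad\mathbf x_w=\sum_jw_j\mathbf x_j .
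\]

\begin{lemma}\label{lem:clouds}
Assume (P) and Assumption~\ref{as:sep}. For $w\in\sS_i$, the barycenter is unique, it is the law of $\sum_jw_jx_{j,\sigma_{ij}(A)}$, and $F_j(\bary(w))=|\mathbf x_w-\mathbf x_j|^2$. Moreover, $\Phi(\sB_i)\subset\sA_i\subset\sB_i$, and $\Phi=\Psi$ on $\sA_i$.
\end{lemma}

\begin{proof}
Let $(Z,A)$ be as in the definition of $\sA_i$, and glue to it an optimal coupling $(Z,Y_j)$ with $Y_j=x_{j,B}\sim X_j$. By Birkhoff's theorem, the law of $(A,B)$ is a mixture of permutation couplings. Let $t$ be the total weight of the permutations other than $\sigma_{ij}$. Then $\P(B\ne\sigma_{ij}(A))\le t$. Writing $Z=x_{i,A}+(Z-x_{i,A})$ and using (P) and \eqref{eq:small}, we get
\[
\E\langle Z,x_{j,B}-x_{j,\sigma_{ij}(A)}\rangle\le-\frac t{2\Lambda}+4R^2\ep t\le-\frac t{4\Lambda}.
\]
Optimality forces $t=0$, so $Y_j=x_{j,\sigma_{ij}(A)}$ almost surely.

For $w\in\sS_i$, we have $|\sum_jw_jY_j-Y_i|\le2R\ep$ almost surely under any coupling. Hence $\Phi(\sB_i)\subset\sA_i$, and $\bary(w)\in\sA_i$ by Lemma~\ref{lem:contain}(a). Also $\sA_i\subset\sB_i$ by \eqref{eq:small}. Applying the previous paragraph to $\bary(w)$ identifies this measure and its distances to the patterns. Applying it to $\xi\in\sA_i$ gives $\Phi(\xi)=\bary(w(\xi))$.
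\end{proof}

\begin{lemma}\label{lem:stability}
There is a universal $C_0\ge32$ for which Assumptions~\ref{as:reg} and~\ref{as:sep} imply the following. Let $w,w'\in\sS_i$ have barycenters $\nu,\nu'$, and put
\[
\sD(w,w')=\langle w'-w,F(\nu)-F(\nu')\rangle,\qquad h^2(w,w')=\sum_{j:\,w_j+w_j'>0}\frac{(w'_j-w_j)^2}{w_j+w'_j}.
\]
Then
\[
W_1^2(\nu,\nu')\le2\Lambda\,\sD(w,w')\qquad\text{and}\qquad\sD(w,w')\le\frac\theta\beta\,h^2(w,w').
\]
In particular, the barycenter is unique for each $w\in\sS_i$.
\end{lemma}

\begin{proof}
Let $\delta=w'-w$. Its entries sum to zero, so Cauchy--Schwarz gives
\begin{equation}\label{eq:l1}
\|\delta\|_1\le2\sum_{j\ne i}|\delta_j|\le2\sqrt{2\ep}\,h .
\end{equation}

In case (P), Lemma~\ref{lem:clouds} gives $\sD=2|\mathbf x_{w'}-\mathbf x_w|^2\ge2W_2^2(\nu,\nu')$. Since $|\mathbf x_j|\le R$, we also have $\sD\le2R^2\|\delta\|_1^2\le16\Lambda\sqrt\ep\,h^2$. Both claims follow.

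In case (D), put $\Gamma_j=\Gamma_{X_j}(\nu,\nu')$. Minimality of $\nu$ gives $\langle w,F(\bar\nu)\rangle\ge\langle w,F(\nu)\rangle$, and therefore $\sum_jw_j\Gamma_j\le\frac12\langle w,F(\nu')-F(\nu)\rangle$. Adding the corresponding inequality for $w'$ yields
\begin{equation}\label{eq:gaps}
\sum_j(w_j+w_j')\Gamma_j\le\tfrac12\sD .
\end{equation}
Thus $\min_j\Gamma_j\le\sD/4$, and Lemma~\ref{lem:tail} gives the first claim.

The second moments cancel in $\sD$, so $\sD=2\sum_j\delta_j(Q_{X_j}(\nu')-Q_{X_j}(\nu))$. By Lemma~\ref{lem:tail},
\[
\sD\le2K\|\delta\|_1W_1(\nu,\nu')+\frac{C\sqrt\Lambda}{K}\sum_j|\delta_j|\sqrt{\Gamma_j}
\le C\sqrt{\Lambda\sD}\;h\,\Big(K\sqrt\ep+\frac1K\Big).
\]
Here the first term is bounded by \eqref{eq:l1} and the first claim, and the second by Cauchy--Schwarz and \eqref{eq:gaps}. Taking $K=\ep^{-1/4}$ gives $\sD\le C_1\Lambda\sqrt\ep\,h^2$, where $C_1$ is universal and does not depend on $C_0$. Set $C_0=\max\{32,2C_1\}$.
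\end{proof}

\begin{lemma}[Sketching lemma]\label{lem:sketch}
Let $V$ be a finite metric space in which every set with pairwise distances greater than $t>0$ has at most $M$ points. Let $0<\tau\le1$ and $L=\log(8|V|)$. Then $\sP(V)$ can be partitioned into at most $\exp(8ML^2/\tau^2)$ classes such that any two measures in the same class have a coupling under which the distance exceeds $t$ with probability at most $6\tau$.
\end{lemma}

\begin{proof}
Let $k(x,y)=1$ if $x$ and $y$ are at distance at most $t$, and $k(x,y)=0$ otherwise. Write $ka(x)=\sum_yk(x,y)a(y)$.

\emph{Step 1: scaling.} Given $\mu\in\sP(V)$, maximize $\sum_x\mu(x)\log a(x)-\frac12\langle a,ka\rangle$ over vectors $a$ that are positive on the support of $\mu$ and zero elsewhere. A maximizer exists because $\langle a,ka\rangle\ge\sum_xa(x)^2$. Its first-order condition is
\begin{equation}\label{eq:scaling}
a(x)\,ka(x)=\mu(x)\qquad(x\in V).
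\end{equation}
In particular $\langle a,ka\rangle=1$. The matrix $k$ is the identity plus the adjacency matrix of a graph with independence number at most $M$. For such a matrix, the theorem of \citet{ms} states that $\langle a,ka\rangle\ge\|a\|_1^2/M$ for all $a\ge0$. Hence
\begin{equation}\label{eq:mass}
\|a\|_1\le\sqrt M .
\end{equation}

\emph{Step 2: sampling.} Put $\omega=4L\sqrt M/\tau^2$, and let $n(x)$, $x\in V$, be independent Poisson variables with means $\omega a(x)$. Then $kn(x)$ is Poisson with mean $\omega\,ka(x)$. A Poisson variable $Z$ with mean $\lambda$ satisfies $\P(|\sqrt Z-\sqrt\lambda|>\sqrt L)\le2e^{-L}$, by Chernoff's bound and the inequality $z\log(z/\lambda)-z+\lambda\ge(\sqrt z-\sqrt\lambda)^2$. A union bound, Markov's inequality and \eqref{eq:mass} show that, with probability at least $1/4$,
\[
\max_x\big|\sqrt{kn(x)}-\sqrt{\omega\,ka(x)}\big|\le\sqrt L
\qquad\text{and}\qquad\|n\|_1\le2\omega\sqrt M=8ML/\tau^2 .
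\]
Fix one such integer vector $n$ and call it the sketch of $\mu$. We partition $\sP(V)$ by sketch. The number of classes is at most $(|V|+1)^{8ML/\tau^2}\le\exp(8ML^2/\tau^2)$.

\emph{Step 3: coupling.} Let $\mu$ and $\nu$ have the same sketch, with scaling vectors $a$ and $b$. Then
\[
\max_x\big|\sqrt{ka(x)}-\sqrt{kb(x)}\big|\le\zeta:=2\sqrt{L/\omega}=\tau M^{-1/4}.
\]
Consider the measure $\pi(x,y)=a(x)k(x,y)b(y)$, which charges only pairs at distance at most $t$. Its first marginal is $a\cdot kb$. By \eqref{eq:scaling}, Cauchy--Schwarz and \eqref{eq:mass},
\begin{align*}
\|a\cdot kb-\mu\|_1=\sum_xa\,|kb-ka|&\le2\zeta\sum_xa\sqrt{ka}+\zeta^2\|a\|_1\\
&\le2\zeta\sqrt{\|a\|_1\langle a,ka\rangle}+\zeta^2\sqrt M\le3\tau .
\end{align*}
By symmetry, the second marginal is within $3\tau$ of $\nu$.

Scale down each row of $\pi$ whose sum exceeds $\mu(x)$ until equality holds. The remaining mass is at least $1-3\tau$. Then do the same for each column whose sum exceeds $\nu(y)$, which removes at most $3\tau$ more. The resulting measure has mass at least $1-6\tau$, and its marginals are dominated by $\mu$ and $\nu$. Complete it to a coupling in any way.
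\end{proof}

\subsection{Proof of Theorem~\ref{thm:storage}}

\begin{proof}
By Lemma~\ref{lem:contain} and \eqref{eq:small}, the map $w(\cdot)$ sends $\sB_i$ into $\sS_i$, and $\bary(\cdot)$ sends $\sS_i$ into the interior of $\sB_i$. Since $0\le F_j\le4R^2$ at every barycenter, the concave function $v$ is Lipschitz.

\emph{Existence.} Let $w^*$ minimize $\sF(w)=v(w)+\beta^{-1}H(w)$ over the compact set $\sS_i$, and let $X_i^*=\bary(w^*)$. Taking $u=w(\xi)$ in \eqref{eq:gibbs} gives
\begin{equation}\label{eq:lower}
E(\xi)\ge\sF(w(\xi))\ge\sF(w^*)\qquad(\xi\in\sB_i).
\end{equation}
Taking $u=w^*$ and $\xi=X_i^*$ gives $\sF(w^*)=E(X_i^*)+\beta^{-1}\KL(w^*\|w(X_i^*))$. Together these force $w^*=w(X_i^*)$ and $E(X_i^*)=\sF(w^*)$. Thus $X_i^*$ is a fixed point of $\Psi$, and it minimizes $E$ on $\sB_i$. It is an interior point of $\sB_i$, so it is a local minimizer.

\emph{Contraction of the weights.} Let $w\in\sS_i$ have positive entries. Put $\nu=\bary(w)$ and $w_t=w+t(w^*-w)$. The concave function $t\mapsto v(w_t)$ has supergradient $\langle w^*-w,F(\bary(w_t))\rangle$, so
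\[
\langle w^*,F(\nu)\rangle-v(w^*)=\int_0^1\sD(w,w_t)\,\frac{dt}t .
\]
Since $|\log x-\log y|\ge|x-y|/(x+y)$, we have $h^2(w,w_t)\le\langle w_t-w,\log w_t-\log w\rangle$. Lemma~\ref{lem:stability} now yields
\[
\langle w^*,F(\nu)\rangle-v(w^*)\le\frac\theta\beta\int_0^1\langle w^*-w,\log w_t-\log w\rangle\,dt=\frac\theta\beta\,\KL(w^*\|w).
\]
On the other hand, \eqref{eq:gibbs} with $u=w^*$ and \eqref{eq:lower} show that
\begin{equation}\label{eq:klbound}
\beta^{-1}\KL(w^*\|w(\xi))\le\langle w^*,F(\xi)\rangle-v(w^*)\qquad(\xi\in\sB_i).
\end{equation}
With $\xi=\nu$, the last two displays give $\KL(w^*\|w(\nu))\le\theta\,\KL(w^*\|w)$.

\emph{Convergence.} Let $\xi\in\sB_i$. By \eqref{eq:klbound} and Lemma~\ref{lem:contain}(a), we have $\KL(w^*\|w(\xi))\le\beta W_2^2(\xi,X_i^*)\le4\beta r^2$. Hence $\KL(w^*\|w(\Psi^{k-1}(\xi)))\le4\beta r^2\theta^{k-1}$ for $k\ge1$. Also
\[
h^2(w^*,w)\le2\sum_j\Big(\sqrt{w_j^*}-\sqrt{w_j}\Big)^2\le2\,\KL(w^*\|w).
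\]
Both parts of Lemma~\ref{lem:stability} together give $W_1^2(\Psi^k(\xi),X_i^*)\le16\Lambda r^2\theta^k$.

H\"older's inequality gives $\|U\|_{L^2}^3\le\|U\|_{L^1}\|U\|_{L^4}^2$ for any random vector $U$. Thus $W_2^3\le4R^2W_1$ for any two barycenters, and
\begin{equation}\label{eq:rate}
W_2^3(\Psi^k(\xi),X_i^*)\le16r\Lambda\,\theta^{k/2}.
\end{equation}
This proves storage by $\Psi$ and uniqueness of the fixed point in $\sB_i$. In case (P), Lemma~\ref{lem:clouds} gives $\Phi(X_i^*)=X_i^*$ and $\Phi^{k+1}(\xi)=\Psi^k(\Phi(\xi))$, which proves storage by $\Phi$.

\emph{No other local minimizer.} Let $\nu\in\sB_i$ be a local minimizer of $E$. Put $w=w(\nu)$ and $\nu_t=(1-t)\nu+t\,\bary(w)$. Then $\nu_t\to\nu$ in $W_2$ as $t\to0$. By \eqref{eq:gibbs} and the convexity of each $F_j$ along mixtures,
\[
E(\nu_t)\le\langle w,F(\nu_t)\rangle+\beta^{-1}H(w)\le E(\nu)-t\big(\langle w,F(\nu)\rangle-v(w)\big).
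\]
The last bracket must vanish, so $\nu=\bary(w)=\Psi(\nu)$. Therefore $\nu=X_i^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

\begin{proof}
Let $M(t)$ be the largest number of points of $B_R$ with pairwise distances greater than $t$, so that $\capv(R,r)=M(2r)$. Put $\eta=1/(4d)$. We first show that
\begin{equation}\label{eq:cont}
M((1-\eta)t)\le2d\,M(t).
\end{equation}
A point of norm $uR$ has a coordinate of absolute value at least $uR/\sqrt d$. Its squared distance to one of the $2d$ points $\pm Re_l/\sqrt d$ is therefore at most $R^2(u^2-2u/d+1/d)$. This convex function of $u$ is at most $R^2$ at $u=0$ and at $u=1+1/(3d)$. Since $(1-\eta)^{-1}\le1+1/(3d)$, the ball $B_{R/(1-\eta)}$ is covered by $2d$ translates of $B_R$. Dilating a packing by $(1-\eta)^{-1}$ proves \eqref{eq:cont}.

\emph{Upper bound.} Let $V\subset B_R$ be an $(\eta r/2)$-net with $|V|\le(17ds)^d$. Round each measure on $B_R$ to $V$, which moves it by at most $\eta r/2$. Apply Lemma~\ref{lem:sketch} with
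\[
t=2r(1-\eta),\qquad M=2d\,M(2r),\qquad\tau=\frac{\eta}{12s^2}.
\]
The choice of $M$ is valid by \eqref{eq:cont}. Since $t\ge r$, two rounded measures in the same class have squared distance at most
\[
t^2+24\tau R^2=t^2+2\eta r^2\le(t+\eta r)^2 .
\]
The original measures are then within $t+2\eta r=2r$ of each other, and the midpoint of a geodesic between them lies in both basins. Disjoint basins therefore allow at most one pattern per class. This gives
\[
\log N\le16\,d\,M(2r)\,(48ds^2)^2\log^2\big(8(17ds)^d\big)\le Cd^5s^4\log^2(2ds)\,M(2r).
\]

\emph{Lower bound.} Now let $t=2r/(1-\eta)$. Take $M'=M(t)\ge M(2r)/(2d)$ points of $B_R$ with pairwise distances greater than $t$, and let $m=\lfloor\eta M'/8\rfloor$. If $m=0$, the claimed bound is negative and there is nothing to prove.

Otherwise let $l=\lceil\eta m\rceil$. A uniformly random $m$-subset of these points meets a fixed $m$-subset in at least $l$ points with probability at most
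\[
\binom ml\Big(\frac m{M'}\Big)^l\le\Big(\frac{em^2}{lM'}\Big)^l\le(e/8)^l\le e^{-\eta m}.
\]
Greedy selection therefore produces $N\ge e^{\eta m}$ subsets of size $m$ whose pairwise intersections have fewer than $\eta m$ points. Here
\[
\log N\ge\frac{\eta^2M'}8-1\ge\frac{M(2r)}{256d^3}-1 .
\]
Any coupling of the uniform measures on two of these subsets moves mass at least $1-\eta$ by more than $t$. Their distance is thus at least $t\sqrt{1-\eta}\ge2r+\eta r$.

The configurations in which two matchings between different clouds tie, or two points of one cloud coincide, lie in finitely many proper algebraic subsets of $(\mR^d)^{mN}$. An arbitrarily small perturbation inside $B_R$ therefore ensures (P) for some $\Lambda$ and keeps all distances above $2r$. For large $\beta$, Theorem~\ref{thm:storage} gives storage by both $\Phi$ and $\Psi$.

For smooth densities, rescale so that $r=1$, which replaces $\beta$ by $\beta r^2$. Let $u=\eta/8$. Shrink the unperturbed clouds by the factor $1-u/R$. Then convolve them with a smooth product density supported in $[-u/\sqrt d,u/\sqrt d]^d$ and having Fisher information at most $Cd^2/u^2$. Each pattern stays in $B_R$ and moves by at most $2u$, so we may take $\Delta=2+\eta/2$. Condition (D) holds with $\Lambda=Cs^8d^4$, and $\Delta(\Delta-2)\ge\eta$. Hence Assumption~\ref{as:sep} holds for $\beta=Cd\log(2Nds)$ with $C$ large enough.
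\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixtures}}

\begin{proof}
Write $\lambda=\lambda_{\min}$ and $P=S-\lambda$, and let $G\sim\sN(0,I)$. In this proof, constants may depend on the fixed parameters but not on $d$.

\emph{Random patterns.} Since $\alpha_*=-\frac12\log(1-P/S)$, we can choose $0<t<\sqrt{P/S}$ with $-\frac12\log(1-t^2)>\alpha$. Define $b>0$ by $5b=\sqrt P-t\sqrt S$. The function
\[
f_j(y)=\max_{a\in[m]}\frac{\langle x_{j,a},y\rangle}{\sqrt{Pd}}
\]
is $1$-Lipschitz, and $\int f_j\,dX_j\ge\sqrt{Pd}$.

Fix $i\ne j$ and condition on $X_j$. Then $\int f_j\,dX_i$ is the average of the $m$ independent variables $\E_Gf_j(x_{i,a}+\sqrt\lambda G)$, each of which ranges over an interval of length at most $2\sqrt{Pd}$. The vector $x_{i,a}+\sqrt\lambda G$ is rotation invariant with second moment $Sd$. A spherical cap $\{u:\langle u,e\rangle\ge t\}$ has normalized measure at most $(1-t^2)^{(d-1)/2}$. For large $d$, the common mean of these variables is therefore at most
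\[
\sqrt{Sd}\,\big(t+m(1-t^2)^{(d-1)/2}\big)\le(t\sqrt S+b)\sqrt d .
\]
By Hoeffding's inequality, their average exceeds the mean by more than $b\sqrt d$ with probability at most $e^{-b^2m/(2P)}$. Outside this event,
\[
W_2(X_i,X_j)\ge\int f_j\,d(X_j-X_i)\ge3b\sqrt d .
\]

Take $c=\min\{b,b^2,b^2/(4P)\}$. A union bound gives separation $\Delta=3b\sqrt d$ with probability at least $1-p$. The integral in (D) is convex in the density, and it is $O(d^5)$ for each Gaussian component, so $\Lambda=O(d^5)$. With $r=c\sqrt d$, we have $\Delta(\Delta-2r)\ge3b^2d$ and $\log N\le b^2m$. For large $d$, Assumption~\ref{as:sep} thus holds for all $\beta\ge m/d$, and Theorem~\ref{thm:storage} proves part 1.

The same patterns are stored at any smaller radius once $\beta$ is large enough. Letting $\alpha\uparrow\alpha_*$ gives the lower bound in part 2.

\emph{Upper bound.} Now fix an arbitrary $b\in(0,1)$. Every $X\in\sG$ is the law of $Y=U+\sqrt\lambda G$, where $U$ is independent of $G$ and is a mixture of the laws $\sN(\mu,\Sigma-\lambda I)$. Let $\ell(u,\cdot)$ be the density of $\sN(u,\lambda I)$ with respect to $\gamma=\sN(0,SI)$. Then
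\[
\log\ell(U,Y)=\alpha_*d-\frac{|G|^2}2+\frac{|Y|^2}{2S}.
\]
Apply Gaussian concentration to $G$ and to each component of $X$. It shows that $|G|^2\ge(1-b)d$ and $|Y|^2\le(1+b)Sd$, except with probability $2e^{-c_1d}$, where $c_1>0$ does not depend on $X$. Hence $\P(\ell(U,Y)>K)\le2e^{-c_1d}$ for $K=e^{(\alpha_*+b)d}$.

Let $U_1,\dots,U_n$ be independent copies of $U$, with $n=\lceil e^{(\alpha_*+2b)d}\rceil$, and put $\hat X=\frac1n\sum_l\sN(U_l,\lambda I)$. Split $\ell$ into $\ell1_{\ell\le K}$ and $\ell1_{\ell>K}$. The empirical average of the first part has mean squared error at most $K/n$ in $L^2(\gamma)$. That of the second has mean error at most $2\P(\ell(U,Y)>K)$ in $L^1(\gamma)$. Thus
\[
\E\|\hat X-X\|_{L^1}\le e^{-bd/2}+4e^{-c_1d}.
\]

We have $W_2^2(\hat X,X)\le2\int|y|^2\,d|\hat X-X|$ \citep[Theorem 6.15]{villani}. Also $\E\hat X=X$ and $\int|y|^4dX=O(d^2)$. Cauchy--Schwarz gives $\E W_2^2(\hat X,X)=O(de^{-c_2d})$ with $c_2>0$, which is at most $r^2/12$ for large $d$. Moreover, $\E\sum_l|U_l|^2\le nSd$. By Markov's inequality, some realization satisfies both
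\[
W_2(\hat X,X)\le r/2\qquad\text{and}\qquad\max_l|U_l|\le\sqrt{3nSd}.
\]
Round the $U_l$ to a fixed $(r/2)$-net of the ball of radius $\sqrt{3nSd}$. Such a net has $e^{O(d^2)}$ points. Every $X\in\sG$ is therefore within distance $r$ of one of $\exp(O(nd^2))$ fixed measures. Each of these measures lies in at most one basin, so
\[
\log\log N\le(\alpha_*+2b)d+O(\log d).
\]
Letting $b\downarrow0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:retrieval}}

\begin{proof}
By the definition of $\Phi$ and Lemma~\ref{lem:contain}(a), each of $\Phi(\xi)$ and $\Psi(\xi)$ is the law of $\sum_jw_j(\xi)Y_j$ for some coupling of the patterns. Lemma~\ref{lem:contain}(b) and (c) give part 1. Part 2 is \eqref{eq:small} and \eqref{eq:rate}, together with the identity $\Phi^{k+1}(\xi)=\Psi^k(\Phi(\xi))$ in case (P).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}

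\begin{proof}
\emph{Part 1.} Every coupling of $X_1$ and $X_2$ has cost $2$ and hence defines a geodesic. At time $t$ on any of these geodesics, the energy is
\[
g(t)=-\beta^{-1}\log\big(e^{-2\beta t^2}+e^{-2\beta(1-t)^2}\big).
\]
Every $\xi$ satisfies $W_2(\xi,X_1)+W_2(\xi,X_2)\ge\sqrt2$, so $\min E=\min_{[0,1]}g$. The function $g$ is symmetric about $1/2$ and has $g'(0)<0$, so it has a minimizer $t_\beta\in(0,1/2]$. Since $2t_\beta^2-\beta^{-1}\log2\le g(t_\beta)<0$, we have $t_\beta\to0$. Distinct couplings give distinct measures at time $t_\beta$, and all of them lie in $\sB_1$ for large $\beta$.

\emph{Part 2.} Let $b$ be a probability density supported in the unit disc with $\sqrt b$ smooth. Put $b_n(x)=n^2b(nx)$ and $c_n=20n\,e_1$. For $j=1,2$, let $X_j$ have density
\[
\sum_{n\ge2}2^{-n}\big(b_n(x-c_n-e_j)+b_n(x-c_n+e_j)\big).
\]
Condition (D) holds because $\sum_n2^{-n}n^{10}<\infty$. Let $\Delta=W_2(X_1,X_2)>0$, and let $D_n$ be the disc of radius $2$ about $c_n$.

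A coupling supported on $\bigcup_nD_n\times D_n$ is optimal as soon as it is optimal on each disc. Indeed, the Kantorovich potentials on each disc can be chosen at most $16$, while points in different discs have squared distance at least $256$. The potentials therefore combine into a feasible dual pair.

Fix $n>5e^{16\beta}$. Couple $Y_1\sim X_1$ and $Y_2\sim X_2$ optimally on every disc other than $D_n$. On $D_n$, pair $c_n\pm e_1+z$ with $c_n\pm e_2+z$. This coupling has some cost $a\in[\Delta^2,16]$. For $\frac12e^{-16\beta}\le t\le\frac12$, let $\nu_t$ be the law of $Z=(1-t)Y_1+tY_2$, which is absolutely continuous.

We claim that both pairs $(Z,Y_j)$ are optimal. Outside $D_n$, this is a property of displacement interpolation. On $D_n$, move the origin to $c_n$ and put $p=(1-t)e_1+te_2$. Consider the convex function
\[
\phi(x)=\max_\pm\{\pm x_j+\psi(x\mp p)\},\qquad\psi(z)=\max_{|u|\le1/n}\big(\langle u,z\rangle-\tfrac12|u|^2\big).
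\]
We have $0\le\psi(z)\le|z|/n$, and $\nabla\psi(z)=z$ for $|z|\le1/n$. At $x=\pm p+z$ with $|z|\le1/n$, the branch with the same sign exceeds the other by at least $2t-5/n>0$. Thus $\nabla\phi(\pm p+z)=\pm e_j+z$, which proves the claim.

It follows that $F_1(\nu_t)=t^2a$ and $F_2(\nu_t)=(1-t)^2a$. Hence $\Phi(\nu_t)=\nu_t$ whenever
\[
t=\big(1+e^{\beta a(1-2t)}\big)^{-1}.
\]
For large $\beta$, the right side is at least $t$ at $t=\frac12e^{-16\beta}$ and at most $t$ at $t=e^{-\beta\Delta^2/2}$. There is a solution between these values, and it satisfies $W_2(\nu_t,X_1)\le4t\le r$. Pairing $\pm e_1$ with $\mp e_2$ on $D_n$ instead gives a second, different fixed point.
\end{proof}

\end{document}
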